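\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assp}[theorem]{Assumption}
\newtheorem{expl}[theorem]{Example}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\V}{\mathbb V}
\newcommand{\D}{\mathcal D}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{\bf The Exact Delay Margin under a Rate Bound for a Class of Highly Nonlinear Stochastic Differential Delay Equations Driven by $G$-Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
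\maketitle

\begin{abstract}
Delay-dependent stability criteria usually assume $0\le\delta(t)\le\tau$ and $\dot\delta(t)\le\bar\delta$, and give a sufficient bound on $\tau$. For every $\bar\delta\in(0,1)$ we find the exact bound for the scalar equation
$dX=[-\psi(X(t))-X(t-\delta(t))]dt+h(t)dB(t)$.
Here $B$ is a $G$-Brownian motion, $h$ is deterministic, and $\psi$ is zero or an odd damping of order between three and five. The bound $\tau^*(\bar\delta)$ is given by two explicit power series. It does not depend on $\psi$, it governs global stability, and it joins Hayes' constant $\pi/2$ to Myshkis' constant $3/2$. Together with a summability condition on $h$, it characterizes quasi-sure convergence to zero for all admissible delays. The worst delay is a periodic sawtooth. For linear $\psi(x)=cx$ with $|c|<1$, we prove that the constant delay and a one-parameter family of sawteeth form an exact test. In the example of Fei, Fei, Mao and Yan, the known bound $0.08$ is replaced by the exact one, about $1.556$.

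\medskip\noindent{\small\bf MR Subject Classification:} 60H10, 34K20, 34K50.
\end{abstract}

\section{Introduction}

Peng's $G$-Brownian motion \cite{Peng} models a noise whose volatility is only known to lie in an interval. Its sublinear expectation is a supremum over a family of probability measures \cite{DHP}. A stability statement in this framework should therefore hold under all of these measures.

Time lags are a second source of uncertainty. For stochastic differential delay equations (SDDEs) without a linear growth condition, delay-dependent criteria go back to Fei, Hu, Mao and Shen \cite{FHMS}. Fei, Fei, Mao and Yan \cite{FFMY} carried them over to equations driven by $G$-Brownian motion ($G$-SDDEs). They make the customary assumption
\begin{equation}\label{rate}
0\le\delta(t)\le\tau,\qquad \dot\delta(t)\le\bar\delta<1,
\end{equation}
and their motivating example is
\begin{equation}\label{ex}
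dX(t)=[-X^3(t)-X(t-\delta(t))]dt+\tfrac12e^{-t}dB(t).
\end{equation}
For $\bar\delta=0.1$ their Lyapunov functional gives the bound $\tau\le0.08$, while a simulation indicates instability at $\delta\equiv2$. This paper determines where stability is actually lost.

To our knowledge the answer was not available even for the linear part
\begin{equation}\label{lin}
\dot x(t)=-x(t-\delta(t)).
\end{equation}
For constant delays the threshold is $\pi/2$, by Hayes \cite{Hayes}. For arbitrary variable delays it is $3/2$, by Myshkis \cite{My} and Yorke \cite{Yo}. See \cite{LTT} for extensions with an undelayed term, and Stavroulakis and Braverman \cite{SB} for measurable delays and for references on nearly constant ones. Under \eqref{rate}, Lyapunov--Krasovskii functionals and integral quadratic constraints give sufficient conditions \cite{Fr,KR}. Recent computational approaches to variable delays include \cite{CKPS,TTSP}.

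Let $0<\bar\delta<1$ and $\kappa=1-\bar\delta$, and put
\begin{equation}\label{CS}
C(t)=\sum_{n\ge0}(-1)^n\kappa^{n(n-1)}\frac{t^{2n}}{(2n)!},\qquad
S(t)=\sum_{n\ge0}(-1)^n\kappa^{n^2}\frac{t^{2n+1}}{(2n+1)!}.
\end{equation}
We prove that the threshold under \eqref{rate}, for both \eqref{ex} and \eqref{lin}, is
\begin{equation}\label{taustar}
\tau^*(\bar\delta)=\min\{a+b:\ a,b\ge0,\ \ C(a)=-C'(b),\ \ S(a)=S'(b)\}.
\end{equation}

The contributions are the following.

(i). For additive $G$-noise and an odd damping of order between three and five, we give a necessary and sufficient condition for global quasi-sure stability over all delays satisfying \eqref{rate}. The same condition gives convergence of all moments under the upper expectation (Theorem \ref{main}).

(ii). We identify a worst delay. It drops from $\tau$ to $(1-\bar\delta)\tau$, climbs back at the largest permitted rate, waits, and repeats. We also obtain the enclosure
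\begin{equation}\label{encl}
\frac32+\frac{71}{1152}(1-\bar\delta)^2\le\tau^*(\bar\delta)\le\frac32+\frac{\pi-3}{2}(1-\bar\delta)^2 .
\end{equation}

(iii). For the linear drift $-cx(t)-x(t-\delta(t))$ with $|c|<1$, we show that it suffices to test these sawteeth and the constant delay (Theorem \ref{thmc}). We do not obtain a closed formula when $c\ne0$.

The proof of (i) does not use a quadratic functional. It measures the size of a half-oscillation by a moving average whose kernel solves a distributional fixed point equation. The rate bound is exactly what allows the delayed term to be compared with this average.

Several ingredients are borrowed. The first amplitude estimate follows the argument of Myshkis and Yorke. The comparison of speeds at equal levels in (iii) is modelled on the phase plane method of Kaplan and Yorke \cite{KY}. The condition on $h$ is of the type found by Appleby, Cheng and Rodkina \cite{ACR} for equations without delay.

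Section 2 contains the preliminaries. Section 3 proves the results, Section 4 treats \eqref{ex}, and Section 5 concludes.

\section{Notations and Preliminaries}

Let $B$ be a scalar $G$-Brownian motion with volatility bounds $0<\underline\sigma\le\bar\sigma<\infty$, realized as the canonical process. We use the representation of \cite{DHP}. Thus $\mathcal P$ is the set of laws of $\int_0^\cdot\sigma_s\,dW_s$, where $W$ is a Brownian motion and $\sigma$ is progressively measurable with values in $[\underline\sigma,\bar\sigma]$, and
\[
\hE\xi=\sup_{P\in\mathcal P}E^P\xi,\qquad \V(A)=\sup_{P\in\mathcal P}P(A).
\]
A property holds quasi surely (q.s.) if it holds almost surely under every $P\in\mathcal P$. The symbols $\E$ and $\PP$ refer to auxiliary random variables unrelated to $B$. The letter $K$ denotes constants.

For a continuous deterministic function $h$, put
\[
N(t)=\int_0^th\,dB,\qquad h_n=\int_n^{n+1}h^2dt,\qquad
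\Delta_n=\max_{n\le t\le n+1}|N(t)-N(n)|,
\]
and $\Delta^*=\sup_n\Delta_n$. With the convention $e^{-r/0}=0$, our condition on the noise is
\begin{equation}\label{H}
\sum_{n\ge0}e^{-r/h_n}<\infty\quad\text{for every }r>0.
\end{equation}

\begin{lemma}\label{noise}
If \eqref{H} holds, then $\sum_n\V(\Delta_n>r)<\infty$ and $\hE(\Delta^*)^m<\infty$ for all $r,m>0$. Conversely, if $N(n+1)-N(n)\to0$ q.s., then \eqref{H} holds.
\end{lemma}

\pf The exponential martingale inequality gives $\V(\Delta_n>r)\le2e^{-r^2/(2\bar\sigma^2h_n)}$. Under \eqref{H} the $h_n$ are bounded. Hence the sum of these bounds is finite, and is at most $Ke^{-r^2/K}$ for $r\ge1$.

For the converse, take the constant volatility $\bar\sigma$. The increments are then independent centred Gaussians with variances $\bar\sigma^2h_n$. Apply the second Borel--Cantelli lemma and the bound $\PP(|\xi|>r)\ge K^{-1}e^{-r^2}$ for a standard Gaussian $\xi$. \eop

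\begin{defn}\rm
$\D(\tau,\bar\delta)$ is the set of right-continuous functions $\delta:\R\to[0,\tau]$ such that $\delta(t)-\delta(s)\le\bar\delta(t-s)$ for $s<t$. For $T\ge\tau$, the \emph{sawtooth} $\delta_{\tau,T}$ is the $T$-periodic function given by
\[
\delta_{\tau,T}(t)=\min\{\tau,\ \kappa\tau+\bar\delta t\},\qquad0\le t<T.
\]
\end{defn}

This class contains the sawteeth and all differentiable delays satisfying \eqref{rate}. Since \eqref{rate} allows arbitrarily fast decrease, we admit downward jumps. The threshold will turn out to be the same for smooth delays.

Throughout, $g(t)=t-\delta(t)$. Thus
\begin{equation}\label{g}
t-\tau\le g(t)\le t,\qquad g(t)-g(s)\ge\kappa(t-s)\quad(s<t).
\end{equation}
We also need the class of functions $\gamma$ with
\begin{equation}\label{gam}
t-\tau\le\gamma(t)\le t,\qquad0\le\gamma(t)-\gamma(s)\le(t-s)/\kappa\quad(s<t).
\end{equation}
Both classes are invariant under time shifts. By Helly's theorem, both are sequentially compact for convergence almost everywhere. Hence a locally uniform limit of solutions is again a solution for a delay of the same class.

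\begin{lemma}\label{unif}
Consider $\dot x(t)=-cx(t)-x(g(t))$, where $g$ runs through one of the classes \eqref{g}, \eqref{gam}. If no nonzero solution is bounded on $(-\infty,0]$, then the equation is exponentially stable, uniformly over the class.
\end{lemma}

\pf Otherwise there are solutions $x_n$ with initial data bounded by $1$, and times $t_n\to\infty$, such that $|x_n(t_n)|\ge1/2$. If the numbers $\max_{[0,t_n]}|x_n|$ are bounded, shift $t_n$ to the origin. If they tend to infinity along a subsequence, so do the times at which they are attained. In that case shift these times to the origin and normalize the maxima to $1$. In both cases a subsequence converges to a nonzero solution bounded on $(-\infty,0]$. \eop

\section{Exact Delay-Dependent Stability of $G$-SDDEs}

Fix $\bar\delta\in(0,1)$. We study
\begin{equation}\label{sdde}
dX(t)=[-\psi(X(t))-X(t-\delta(t))]dt+h(t)dB(t),\qquad t\ge0,
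\end{equation}
with nonrandom initial data $\eta\in C([-\tau,0];\R)$. Its noise-free version is
\begin{equation}\label{dde}
\dot x(t)=-\psi(x(t))-x(g(t)).
\end{equation}
A gain $\beta>0$ on the delayed term can be removed by rescaling time, which replaces $\tau$ by $\beta\tau$.

\begin{assp}\label{A}
The function $\psi\in C^1(\R)$ is odd, and $3\psi(x)\le x\psi'(x)\le5\psi(x)$ for $x>0$.
\end{assp}

This covers $\psi(x)=c_3x^3+c_5x^5$ for all $c_3,c_5\ge0$. If $\psi$ satisfies Assumption \ref{A} or is linear, then $-\psi$ is one-sided Lipschitz. So the integral form of \eqref{sdde} has a unique global solution for every continuous path $N$.

\begin{defn}\rm
Equation \eqref{sdde} is \emph{stable over} $\D(\tau,\bar\delta)$ if $X(t)\to0$ q.s. for every $\delta\in\D(\tau,\bar\delta)$ and every $\eta$.
\end{defn}

We first construct the averaging kernel. A \emph{profile} consists of numbers $\tau,\Gamma>0$ and $a\in[0,\tau]$, and a random variable $\Sigma\in[0,\tau]$, with the following property. If
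\[
Y=a+\kappa(\Sigma-a),\qquad p(s)=\E\min(s,Y)\quad(s\ge0),
\]
then $\E Y=1$ and $\Sigma$ has density $p/\Gamma$ on $[0,\tau]$.

Write $d_0=\bar\delta a$ and $d_1=d_0+\kappa\tau$. Then $Y=d_0+\kappa\Sigma\in[d_0,d_1]\subset[0,\tau]$. The function $p$ is concave and nondecreasing, $p'(s)=\PP(Y>s)$, and $p=1$ on $[d_1,\infty)$. In particular, the density of $Y$ is nondecreasing on $[0,d_1]$.

\begin{lemma}\label{profile}
There is a profile with $\Gamma=1$ and $a>0$ whose length $\tau_0$ is a limit of lengths of profiles with $\Gamma>1$. The number $\tau_0$ obeys the bounds in \eqref{encl}, and on $[0,\tau_0]$
\begin{equation}\label{sine}
\sin s\le p(s)\le\min(s,1),\qquad\PP(\Sigma>s)\le\cos s.
\end{equation}
\end{lemma}

\pf For $\theta\in[0,1]$, the kernel $\min(s,\bar\delta\theta+\kappa r)$ is continuous and almost everywhere positive on $[0,1]^2$. By Jentzsch's theorem \cite[Theorem V.6.6]{Sch}, the spectral radius of its integral operator is a simple positive eigenvalue with a positive eigenfunction. Normalize this eigenfunction to a probability density. By simplicity, it depends continuously on $\theta$.

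Let $\Sigma_0$ have this density, and put
\[
\tau=1/\E(\bar\delta\theta+\kappa\Sigma_0),\qquad a=\theta\tau,\qquad\Sigma=\tau\Sigma_0.
\]
This is a profile, and $\tau$ and $\Gamma$ are continuous in $\theta$. The function $J(s)=p(s)^2+\Gamma\,\PP(\Sigma>s)^2$ satisfies
\[
J(0)=\Gamma,\qquad J(\tau)=1,\qquad J'(s)=2p(s)\,[\PP(Y>s)-\PP(\Sigma>s)].
\]
For $\theta=0$ we have $Y<\Sigma$ almost surely, so $\Gamma>1$. For $\theta=1$ we have $Y>\Sigma$ almost surely, so $\Gamma<1$. Take the smallest $\theta$ at which $\Gamma=1$.

For this profile, $J'\ge0$ on $[0,a]$ and $J'\le0$ on $[a,\tau_0]$. Hence $J\ge1$. Also $(p^2)'\le2p$. With $F(s)=\PP(\Sigma\le s)$, these two facts give
\begin{equation}\label{disp}
\sqrt{2F-F^2}\le p\le\min(1,\sqrt{2F}).
\end{equation}
So $\arccos(1-F)$ has derivative at least $1$, and \eqref{sine} follows.

The two bounds in \eqref{disp} are equalities for the density $\sin s$ on $[0,\pi/2]$ and for the density $\min(s,1)$ on $[0,3/2]$, respectively. These have variances $\pi-3$ and $71/576$. The quantile function $Q$ of $\Sigma$ satisfies
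\[
Q'=1/p(Q),\qquad\operatorname{Var}\Sigma=\tfrac12\int_0^1\!\!\int_0^1(Q(r)-Q(r'))^2dr\,dr'.
\]
Hence $71/576\le\operatorname{Var}\Sigma\le\pi-3$. Finally, $1=\int_0^{\tau_0}p=\tau_0-\frac12\E Y^2$, so
$\tau_0=\frac32+\frac12\kappa^2\operatorname{Var}\Sigma$. \eop

\begin{lemma}\label{saw}
{\rm(i)} For every profile, equation \eqref{lin} with $\delta=\delta_{\tau,T}$ and $T=\tau+d_1$ has a nonzero solution satisfying $x(t+T)=-\Gamma x(t)$. If $\Gamma=1$, then $(a,b)=(a,\tau-a)$ solves the system in \eqref{taustar}.

{\rm(ii)} Every solution $a,b\ge0$ of that system gives a nonzero periodic solution of \eqref{lin} for a sawtooth with $\tau=a+b$.
\end{lemma}

\pf Both series in \eqref{CS} solve $f''(t)=-f(\kappa t)$. Given $\tau,a,\Gamma$, let $\mathcal S$ be the plane spanned by $C((s-a)/\sqrt\Gamma)$ and $S((s-a)/\sqrt\Gamma)$. Its elements satisfy $\Gamma\varphi''(s)=-\varphi(d_0+\kappa s)$. Consider the condition
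\begin{equation}\label{bc}
\varphi(0)+\varphi'(\tau)=0\quad\text{for all }\varphi\in\mathcal S.
\end{equation}
For $\Gamma=1$ this is the system in \eqref{taustar}. It holds for every profile, because
\[
-\E\varphi(Y)=\int_0^\tau p\varphi''ds=\varphi'(\tau)-\int_0^\tau\PP(Y>s)\varphi'(s)ds=\varphi'(\tau)+\varphi(0)-\E\varphi(Y).
\]

It remains to build a solution from \eqref{bc}. Choose $0\ne\varphi\in\mathcal S$ with $\varphi(d_1)=\Gamma\varphi'(0)$, and set
\[
x(t)=-\varphi'(t)\ \text{ on }[0,\tau],\qquad x(t)=\varphi(t-\tau)\ \text{ on }[\tau,T],\qquad x(t+T)=-\Gamma x(t).
\]
This function is continuous and nonzero. On $(\tau,T)$ we have $\dot x(t)=-x(t-\tau)$, since $d_1\le\tau$. On $(0,\tau)$ we have $g(t)+T=\tau+d_0+\kappa t$. Hence $x(g(t))=-\varphi(d_0+\kappa t)/\Gamma=\varphi''(t)=-\dot x(t)$. \eop

The next proposition is the core of the paper.

\begin{prop}\label{rigid}
Let Assumption \ref{A} hold and let $\delta\in\D(\tau_0,\bar\delta)$. If $\psi\equiv0$, assume also that $\sup\delta<\tau_0$. Then the only solution of \eqref{dde} that is bounded on $\R$ is zero.
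\end{prop}

\pf We use the profile of Lemma \ref{profile} and write $\tau=\tau_0\le\pi/2$. Put
\[
\varepsilon_0=\tau-\tfrac32=\int_0^\tau(\min(s,1)-p(s))ds<0.0708 .
\]
Suppose that there is a nonzero bounded solution. Assumption \ref{A} is invariant under $\psi\mapsto\psi(M\cdot)/M$, so we may assume $\sup|x|=1$. Put $k=\psi(1)$ and $\Psi(\xi)=\int_0^\xi\psi$. Then
\[
k\xi^5\le\psi(\xi)\le k\xi^3,\qquad0\le\xi\le1.
\]

Let $\mathcal X$ be the locally uniform closure of the translates of $\pm x$. It is compact, its members solve equations of the kind considered, and some member attains the value $1$. Every member satisfies $-\dot x\le1+\psi(x^+)$. Hence, for $s<t$,
\begin{equation}\label{speed}
\int_{x(t)}^{x(s)}\frac{d\xi}{1+\psi(\xi^+)}\le t-s,\qquad x(s)-x(t)\le t-s+\Psi(x(s)^+).
\end{equation}
Also, $|x|$ increases at speed at most $1$.

\step{Step 1. Slow oscillation.}
We claim that a nonzero $x\in\mathcal X$ has no zero on $[g(t),t]$ for some arbitrarily early $t$. Otherwise, before some zero $t_0$, all zero-free intervals have length at most $\tau$. Let $M=\sup_{t\le t_0}|x(t)|$, which is positive by uniqueness. An excursion of height $m$ takes time at least
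\[
\int_0^m\Big(\frac1{M-\psi(\xi)}+\frac1{M+\psi(\xi)}\Big)d\xi\ge\frac{2m}M.
\]
Letting $m\to M$ contradicts $\tau<2$. This proves the claim.

After such a time, $|x|$ decreases strictly until the next zero $z$, if there is one. Put $z^\sharp=\inf\{t:g(t)\ge z\}\in[z,z+\tau]$. If $z^\sharp=z$, then $x$ vanishes from $z$ on. Otherwise $x$ has the opposite sign on $(z,z^\sharp]$, and the argument repeats just after $z^\sharp$.

Call a maximal zero-free interval a \emph{hump}. On $(z,z^\sharp)$ we have $\frac d{dt}|x|\ge-k|x|$, so $|x(z^\sharp)|$ is at least $e^{-k\tau}$ times the height of the hump. The subsequent descent therefore takes time at least $e^{-k\tau}/(1+k)$, and humps do not accumulate. Boundedness excludes a hump extending to $-\infty$.

Thus every hump $(z,z')$ is immediately preceded by one of the opposite sign. The point $g(t)$ lies in the preceding hump for $z\le t<z^\sharp$, and in $(z,z')$ for $z^\sharp<t<z'$.

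\step{Step 2. The nonlinearity is small.}
Take $x\in\mathcal X$ with $x(t_1)=1$, where $t_1$ lies in the hump $(z,z')$. Then $t_1\le z^\sharp\le z+\tau$. Let $\phi$ solve $\phi'=1+\psi(\phi)$, $\phi(0)=0$, until it reaches $1$, and let $\phi=1$ afterwards. By \eqref{speed}, $-x(z-r)\le\phi(r)$. The speed limit on the ascent gives $\int_z^{t_1}\psi(x)dt\ge\Psi(1)$. Integrating \eqref{dde} over $[z,t_1]$, we obtain
\[
1\le\int_0^\tau\phi\,dr-\Psi(1)=\tau-\int_0^1\frac{1-\xi}{1+\psi(\xi)}d\xi-\Psi(1)\le\tau-\frac12-\int_0^1\xi\psi(\xi)d\xi.
\]
So $\int_0^1\xi\psi\,d\xi\le\varepsilon_0$. Since $\psi(\xi)/\xi^3$ is nondecreasing, $\int_0^1(\xi-\frac45)\psi\,d\xi\ge0$. Together with the convexity of $\Psi$, this gives
\begin{equation}\label{small}
k\le7\varepsilon_0<\tfrac12,\qquad\Psi(\xi)\le0.09\,\xi\quad(0\le\xi\le1).
\end{equation}
By \eqref{speed}, it follows that $|x(z-r)|\le1.1\,r$ for $r\ge0$ at every zero $z$ of every member.

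\step{Step 3. On each hump, $|x|$ increases strictly and then decreases strictly.}
Let $x>0$ on $(z,z')$, and let $(z_-,z)$ be the preceding hump. First let $t\in(z,z^\sharp)$ with $g(t)\le z_-^\sharp$. Put $\xi=|x(g(t))|$ and $m=\max_{[z_-,g(t)]}|x|$.

The value $m$ is not reached before $z_-+m$, and $\frac d{dt}|x|\ge-k|x|^3$ on $(z_-,z_-^\sharp)$. Therefore $\xi^{-2}\le m^{-2}+2k(\tau-m)$. The function $m^2(\tau-m)$ increases on $[0,1]$, so $m^2\le\tau\xi^2$. Hence $x(t)\le\tau m\le\tau^{3/2}\xi<2\xi$, and $\dot x(t)\ge\xi-kx(t)>0$.

On the rest of $(z,z^\sharp)$, the function $-x(g(t))$ is strictly decreasing. Since $d\dot x=-\psi'(x)\dot x\,dt-d(x\circ g)$, so is $\dot x\exp\int\psi'(x)dt$. After $z^\sharp$ we have $\dot x<0$. The assertion follows.

\step{Step 4. The moving average.}
For a hump $I$ of $x\in\mathcal X$, put $x_I=|x|\mathbf 1_I$. Define
\[
A=\sup\E\,x_I(t+Y),
\]
where the supremum is over all members, humps and $t\in\R$. We claim that
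\begin{equation}\label{key}
\int_0^\tau p(s)\,x_I(g(\ell+s))ds\le A\quad\text{for every }\ell\in\R.
\end{equation}
Let $u$ be the peak time of $I$, and let $s_0\in\R$ be the point at which $g(\ell+\cdot)$ passes $u$. By \eqref{g}, the point $u+\kappa(s-s_0)$ lies between $u$ and $g(\ell+s)$. By Step 3, the integral is at most $\E x_I(u+\kappa(\Sigma-s_0))\le A$. This proves \eqref{key}.

From now on, $(z,z')$ is a positive hump, $I$ is the preceding hump, $u$ is the peak time of $I$, and
\[
U(s)=-x(s\vee u).
\]
The function $U$ also satisfies \eqref{speed}. By Step 1, $-x(g(s))\le x_I(g(s))$ for $u\le s<z'$. If $q$ is Lipschitz on $[\ell,t]$, $q(\ell)=0$ and $t\in(z,z')$, integration by parts gives
\begin{equation}\label{test}
q(t)x(t)+\int_\ell^tq'U\,ds=\int_{\ell\vee u}^tq(s)\big[-x(g(s))-\psi(x(s))\big]ds.
\end{equation}

\step{Step 5. We have $A>0.929$, and $A$ is attained.}
Apply \eqref{test} with $x(t)=1$, $\ell=z-1$ and $q(s)=\min(s-\ell,1)$. The left side is $1+\int_\ell^zU$.

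By \eqref{key}, the delayed term contributes at most $A+\varepsilon_0$ on $s\le\ell+\tau$. For $\ell+\tau<s\le t$ we have $s-\tau\le z$ and $x_I(g(s))\le U(s-\tau)$. So the rest of the delayed term contributes at most $\int_\ell^zU$. The damping contributes at most
\[
k\int_0^1(1-r)(1.1r)^3dr-\Psi(1)\le\frac{1.331\,k}{20}-\frac k6\le0.
\]
Thus $A\ge1-\varepsilon_0>0.929$.

Now consider any hump and any window $[t+d_0,t+d_1]$. If the window starts at or before the left end of the hump, the average is at most $\E\min(1,\Sigma)\le\sin1<0.9$. If it ends at or after the right end, the average is at most $1.1\,\E(\tau-\Sigma)\le1.1\,\tau/2<0.9$. So nearly maximal windows lie inside their humps. By compactness and translation, there is $x\in\mathcal X$ with a positive hump $(z,z')$ such that
\[
\E x(\tau+Y)=A,\qquad[\tau+d_0,T]\subset(z,z'),\quad\text{where }T=\tau+d_1.
\]
We fix this $x$.

\step{Step 6. The main inequality.}
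The derivative of $t\mapsto\E x(t+Y)$ vanishes at $t=\tau$. This says that
\[
x(T)=\int_0^\tau p'(s)\,x(\tau+d_0+\kappa s)ds,
\]
where $p'$ is a probability density. By Step 3, the peak of the hump lies inside the window and $x(T)\ge x(\tau+d_0)$. So $x$ increases strictly on $[u,\tau+d_0]$, and $x\ge x(\tau+d_0)$ on the window. Since $s-\tau\le d_1<\tau+d_0$ for $s\le T$, we obtain
\begin{equation}\label{mono}
-x(g(s))\le U(s-\tau),\qquad u\le s\le T.
\end{equation}

For $0\le\ell<\tau$, take the test function
\[
q(s)=p(s-\ell)-\PP(\tau+Y\le s),\qquad\ell\le s\le T.
\]
It vanishes at both ends. It is nonnegative, because $p(r)\ge r/d_1\ge\PP(Y\le r)$ on $[0,d_1]$. With $t=T$, the left side of \eqref{test} is $A+\E\int_\ell^{\ell+Y}U$.

By \eqref{key}, the delayed term contributes at most $A$ on $s\le\ell+\tau$. For $s>\ell+\tau$ we have $q(s)=\PP(Y>s-\tau)$. So by \eqref{mono} the rest of the delayed term contributes at most $\E\int_\ell^{\ell\vee Y}U$. Therefore
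\begin{equation}\label{mainineq}
\int_{\ell\vee u}^Tq\,\psi(x)ds\le-R(\ell),\qquad R(\ell):=\E\int_{\ell\vee Y}^{\ell+Y}U\,ds.
\end{equation}

If $\psi\equiv0$, take $\ell=0$, so that both sides vanish. The peak is then at $z^\sharp<T$. For $s$ near $T$ we thus have $g(s)>u$, and $g(s)>s-\tau$ by hypothesis. So \eqref{mono} is strict there, and hence \eqref{mainineq} is strict. This contradiction settles the linear case. From now on $k>0$.

\step{Step 7. Choice of $\ell$.}
Put $m(\ell)=\E U(\ell+Y)$, so that $m(\tau)=-A<0$. If $m(0)\le0$, take $\ell=0$. Otherwise $m$ and $R$ are positive for small $\ell>0$, since $R(\ell)=\int_0^\ell m$ for $\ell\le d_0$. In that case let $\ell\in(0,\tau)$ be the first point at which one of them vanishes. In both cases $R(\ell)\ge0$. We will show that the left side of \eqref{mainineq} is positive.

There is a random variable $V\ge0$, stochastically dominated by $Y$, with $\E U(\ell+V)\le0$. If $m(\ell)\le0$, take $V=Y$. Otherwise
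\[
0=R(\ell)=\int_0^\ell\E[U(\ell+Y-r);\,Y>r]\,dr,
\]
and we take $V=Y-r$ conditioned on $Y>r$, for a suitable $r<d_1$. Domination holds because $\PP(Y>s)$ is concave, hence log-concave, on $[0,d_1]$.

Let $\ell\le\ell+s\le T$ with $U(\ell+s)>0$. By monotonicity of $U$ before $z$, together with \eqref{speed} and \eqref{small},
\[
U(\ell+V)\ge0.91\,U(\ell+s)-(V-s)^+.
\]
Taking expectations gives $U(\ell+s)\le1.1\,\E(Y-s)^+=1.1\,(1-p(s))$. By \eqref{sine}, the negative part of the integral in \eqref{mainineq} is therefore at most
\begin{equation}\label{gain}
1.331\,k\int_0^{\pi/2}s(1-\sin s)^3ds=1.331\Big(\frac{5\pi^2}{16}-\frac{109}{36}\Big)k<0.076\,k.
\end{equation}

\step{Step 8. The positive part.}
We construct a function $y$ on $[\ell,T]$ such that
\[
0\le y\le(-U)^+,\qquad y(\ell)=0,\qquad\dot y\le1,\qquad y=x\ \text{ on }[\tau+d_0,T],
\]
and such that $y(\ell+s)\le L(s)$ on $[0,d_1]$ for an explicit $L$.

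If $\ell=0$, take $L(s)=(s-\frac12)^+$ and $y=\min((-U)^+,L)$.

If $\ell>0$, take $y=(-U)^+$ and $L(s)=s/2+0.09$. To check this choice, suppose that $y(\ell+s)>0$ with $0\le s\le d_1$. Then $U(\ell+Y)<0$ on $\{Y\ge s\}$. Since $m(\ell)\ge0$, the event $\{Y<s\}$ has positive probability and $\E[U(\ell+Y)\mid Y<s]\ge0$. In particular $s>0$. By \eqref{speed}, and because the density of $Y$ is nondecreasing,
\[
y(\ell+s)\le\E[s-Y\mid Y<s]+0.09\le L(s).
\]

In both cases,
\[
\int_0^{\pi/2}(1-\sin s)L(s)^3ds<0.029.
\]
For the first $L$, the inequality $1-\sin s\le(\pi/2-s)^2/2$ gives the bound $(\frac{\pi-1}2)^6/120<0.013$. For the second, expand the cube: the integrals $\int_0^{\pi/2}s^n(1-\sin s)ds$ for $n=0,1,2,3$ are less than $0.571$, $0.234$, $0.151$ and $0.120$.

Write $q(s)=\PP(\tau+Y>s)-(1-p(s-\ell))$. The positive part of the integral in \eqref{mainineq} is then at least
\begin{align*}
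\E\int_\ell^{\tau+Y}\psi(y)ds-\int_0^{d_1}(1-p(s))\psi(y(\ell+s))ds
&\ge\E\Psi(x(\tau+Y))-0.029\,k\\
&\ge(A^6/6-0.029)k>0.078\,k,
\end{align*}
where we used Jensen's inequality. Together with \eqref{gain}, this contradicts \eqref{mainineq}. \eop

\begin{coro}\label{equal}
The minimum in \eqref{taustar} exists and equals $\tau_0$. In particular, \eqref{encl} holds.
\end{coro}

\pf Lemma \ref{saw}(i) gives a root with $a+b=\tau_0$. By Lemma \ref{saw}(ii), a root with $a+b<\tau_0$ would contradict Proposition \ref{rigid}. \eop

\begin{theorem}\label{main}
Let $0<\bar\delta<1$, let Assumption \ref{A} hold, and let $h$ be continuous and deterministic.

{\rm(i)} Equation \eqref{sdde} is stable over $\D(\tau,\bar\delta)$ if and only if \eqref{H} holds and
\[
\tau\le\tau^*(\bar\delta)\ \text{ when }\psi\not\equiv0,\qquad\tau<\tau^*(\bar\delta)\ \text{ when }\psi\equiv0.
\]

{\rm(ii)} In that case, for every $\delta\in\D(\tau,\bar\delta)$, every $\eta$ and every $m>0$,
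\begin{equation}\label{mom}
\lim_{t\to\infty}\hE\sup_{s\ge t}|X(s)|^m=0.
\end{equation}

{\rm(iii)} If $\tau>\tau^*(\bar\delta)$, there is a $C^\infty$ periodic delay satisfying \eqref{rate} with the following property. For every $P\in\mathcal P$, some initial datum $\eta$ gives $P(X(t)\to0)=0$.
\end{theorem}

\pf \emph{Sufficiency and (ii).} We first show that
\begin{equation}\label{apriori}
\sup_{t\ge0}|X(t)|\le K(1+\|\eta\|+\Delta^*).
\end{equation}
Let $Z(t)=\int_0^te^{s-t}dN(s)$, with $Z=0$ for $t<0$. Integration by parts on unit intervals gives $|Z|\le K\Delta^*$. The function $y=X-Z$ solves
\[
\dot y=-\psi(y+Z)-y(g)-Z(g)+Z.
\]
If $\psi\not\equiv0$, then $\psi$ grows at least cubically. So $|y|$ cannot reach a new maximum above a fixed multiple of $1+\|\eta\|+\Delta^*$.

If $\psi\equiv0$, a solution of \eqref{lin} bounded on $(-\infty,0]$ extends to a bounded solution on $\R$ by setting $\delta=0$ on $[0,\infty)$. Proposition \ref{rigid} and Lemma \ref{unif} then give uniform exponential stability. Variation of constants gives \eqref{apriori}.

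Next, fix $M,r>0$. There are $L,r'>0$ such that, for $t\ge L$, the conditions $\sup|X|\le M$ and $\sup_{n\ge t-L}\Delta_n\le r'$ force $|X(t)|\le r$. Otherwise the Arzel\`a--Ascoli and Helly theorems would produce a bounded solution of \eqref{dde} on $\R$ with $|x(0)|\ge r$, contrary to Proposition \ref{rigid}. Hence
\[
\V\Big(\sup_{s\ge t}|X(s)|>r\Big)\le\V(\sup|X|>M)+\sum_{n\ge t-L}\V(\Delta_n>r').
\]
Let $t\to\infty$ and then $M\to\infty$. By Lemma \ref{noise} and \eqref{apriori}, the left side tends to zero. This gives quasi-sure convergence. Since $\hE\sup|X|^{2m}<\infty$, it also gives \eqref{mom}.

\step{Proof of (iii).}
By Lemmas \ref{profile} and \ref{saw}, there is a sawtooth of height $\tau'<\tau$ and period $T>\tau'$ whose linear period map has the eigenvalue $-\Gamma<-1$. Mollify this sawtooth. The resulting delays are smooth, positive, periodic and admissible, and they converge to the sawtooth in $L^1(0,T)$.

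Their period maps converge in operator norm on the H\"older space $C^{1/2}[-\tau',0]$. Indeed, for data in its unit ball, the solutions converge uniformly by Gronwall's inequality and are uniformly Lipschitz on $[0,T]$. The period maps are compact, so an eigenvalue of modulus greater than $1$ persists. Fix such a smooth delay, and work on $C[g(0),0]$.

Write $\varphi=\varphi^u+\varphi^c$ for the spectral decomposition of the linear period map into moduli $>1$ and $\le1$. In an adapted norm, this map and all sufficiently close maps preserve the open cone $\mathcal K=\{\|\varphi^u\|>\|\varphi^c\|\}$. On this cone they expand $\|\varphi^u\|$ by a fixed factor greater than $1$.

Fix a noise path. Let $E_n$ be the set of data for which $|X(t)|\le r$ for all $t\ge nT$, and let $\Phi_n(\eta)$ be the state at time $nT$. The difference of two solutions solves
\begin{equation}\label{var}
\dot v=-c(t)v-v(g(t)).
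\end{equation}
For data in $E_n$ we have $|c(t)|\le\max_{[-r,r]}\psi'$ after time $nT$. Since $\psi'(0)=0$, for small $r$ this gives
\begin{equation}\label{cone}
\Phi_n(\eta)-\Phi_n(\eta')\notin\mathcal K,\qquad\eta,\eta'\in E_n.
\end{equation}

The derivative $\Phi_n'(\eta)$ is an evolution operator of an equation \eqref{var} with continuous $c$, and it has dense range. To see this, note that $g$ is a diffeomorphism. So the evolution from time $g(t)$ to time $t$ reaches every $v\in C^1[g(t),t]$ that satisfies \eqref{var} at the single point $t$. Such functions are dense. Now compose finitely many of these steps, starting at a time $\le0$.

Let $(\varphi_j)$ be dense in the unit sphere. The sets $\{\eta\in E_n:\Phi_n'(\eta)\varphi_j\in\mathcal K\}$ cover $E_n$. By \eqref{cone}, the $j$th set meets every line of direction $\varphi_j$ in a discrete, hence countable, set.

Take $\eta=\sum_j2^{-j}\xi_j\varphi_j$ with independent $\xi_j$ uniform on $[0,1]$. Conditioning on all coordinates but one shows that, almost surely, $\eta$ lies in none of the $E_n$. This holds for every noise path, so Fubini's theorem gives (iii).

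\step{Necessity in (i).}
If $X(t)\to0$ q.s., the integral form of \eqref{sdde} gives $N(n+1)-N(n)\to0$ q.s. So \eqref{H} holds by Lemma \ref{noise}. Part (iii) excludes $\tau>\tau^*$. If $\psi\equiv0$ and $\tau=\tau^*$, Lemma \ref{saw} gives two solutions whose difference is periodic and nonzero. \eop

We now turn to an undelayed linear term of either sign.

\begin{theorem}\label{thmc}
Let $0<\bar\delta<1$ and $\psi(x)=cx$ with $|c|<1$. The following are equivalent.

{\rm(a)} All solutions of \eqref{dde} tend to zero for $\delta\equiv\tau$ and for every sawtooth $\delta_{\tau,T}$ with $T\ge\tau$.

{\rm(b)} Equation \eqref{dde} is exponentially stable, uniformly over $\D(\tau,\bar\delta)$.

\noindent Moreover, \eqref{sdde} is stable over $\D(\tau,\bar\delta)$ if and only if {\rm(a)} and \eqref{H} hold. In that case \eqref{mom} holds.
\end{theorem}

\pf Clearly (b) implies (a). Given (b) and \eqref{H}, the sufficiency proof of Theorem \ref{main} applies. Necessity follows from Lemma \ref{noise} and by subtracting two solutions. It remains to show that (a) implies (b).

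\step{Step 1. The dual equation.}
Let $\rho(t,s)$ be the fundamental solution of \eqref{dde}, and put $s^\sharp=\inf\{r:g(r)\ge s\}$. Variation of constants, applied to the function $\mathbf 1_{[s,\infty)}$, gives
\[
\rho(t,s)=1-c\int_s^t\rho(t,r)dr-\int_{s^\sharp\wedge t}^t\rho(t,r)dr,\qquad s\le t.
\]
For fixed $t$, define
\[
y(-s)=\frac1{1+c}-\int_{s\wedge t}^t\rho(t,r)dr,\qquad\gamma(-s)=-s^\sharp.
\]
Then $\gamma$ satisfies \eqref{gam} and $\rho(t,s)=-\dot y(-s)$. After time $-t$, the function $y$ solves
\begin{equation}\label{dual}
\dot y=-cy-w,\qquad w=y\circ\gamma,
\end{equation}
with constant initial data. By Lemma \ref{unif}, it suffices to show that a solution $y$ of \eqref{dual} that is bounded on $(-\infty,0]$ vanishes.

Such a solution has arbitrarily early zeros. Suppose instead that $y>0$ on $(-\infty,t_0]$. If $c\ge0$, then $y$ decreases there. If $c<0$, then $\dot y=|c|(y-w)-(1+c)w$, so $\sup(\dot y)^+\le|c|\tau\sup(\dot y)^+$ on this half-line. Stability for the constant delay means $\tau<\arccos(-c)/\sqrt{1-c^2}$ \cite{Hayes}, which gives $|c|\tau<1$. So $y$ is nonincreasing in this case too. In both cases $\dot y\le-(1-|c|)y(t_0)$, which contradicts boundedness.

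\step{Step 2. A comparison solution.}
We use a classical alternative for the constant delay $\tau$; see \cite{GL}. If $\tau e^{c\tau}\le1/e$, the fundamental solution is positive. Otherwise every solution oscillates.

In the first case, let $H$ be the constant-delay solution with history $1$. Its derivative is $-(1+c)$ times the fundamental solution, so $H$ decreases strictly to $0$. Put $T=\infty$, $\Gamma=0$ and $W(s)=H(s-\tau)$.

In the second case, for a probability measure $f$ on $[0,\tau]$ put
\[
v(s)=\int_{\{\kappa r\le s\}}e^{-c(s-\kappa r)}f(dr),\qquad0\le s\le\tau.
\]
Continue $v$ by $\dot v=-cv-v(\cdot-\tau)$, and let $T>\tau$ be its first zero after $\tau$. Since $e^{cs}v$ is nondecreasing on $[0,\tau]$, we have $v>0$ on $[T-\tau,T)$, and $v$ changes sign at $T$. Hence the normalization of the measure $v(T-\tau+r)dr$ on $[0,\tau]$ depends weakly continuously on $f$.

The Schauder--Tychonoff theorem gives a fixed point, that is, $v(T-\tau+r)dr=\Gamma f(dr)$ with $\Gamma>0$. For this $f$, the function $v$ is continuous, $v(0)=0$, and $v>0$ on $(0,T)$. Extend it by $v(s+T)=-\Gamma v(s)$. Then
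\[
\dot v=-cv-v(\gamma_*)\dot\gamma_*,
\]
where $\gamma_*$ is the function associated in Step 1 with $\delta_{\tau,T}$. On $[0,T]$ it is given by
\[
\gamma_*(s)=\begin{cases}s/\kappa-\tau,&0\le s\le\kappa\tau,\\0,&\kappa\tau\le s\le\tau,\\s-\tau,&\tau\le s\le T.\end{cases}
\]
Differentiation shows that, for this sawtooth,
\[
v(-t)x(t)-\int_t^{t^\sharp}v(-r)x(g(r))dr
\]
is constant along solutions of \eqref{dde}. It is nonzero for the history $x\equiv1$. So (a) forces $\Gamma<1$.

Let $H$ be the primitive of $-v$ that satisfies $H(s+T)=-\Gamma H(s)$, scaled so that $H(0)=1$. Put $W=H\circ\gamma_*$. The function $\dot H+cH+W$ is constant, and it is multiplied by $-\Gamma$ under the shift by $T$. Hence it is zero.

\step{Step 3. Comparison of speeds.}
When $T<\infty$, call $y$ \emph{$\lambda$-dominated} if $|y|\le\lambda$ and, for both choices of sign,
\[
\pm y(t)=\lambda H(s),\ \ s\in[-T,0]\quad\Longrightarrow\quad\pm\dot y(t)\le\lambda\dot H(s).
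\]
A bounded solution is $\lambda$-dominated for large $\lambda$, since $\dot H>0$ at the zero of $H$ in $(-T,0)$. Normalize to $\lambda=1$. When $T=\infty$, simply normalize so that $|y|\le1$.

Define $\zeta(t)\in[0,T]$ by $H(\zeta(t))=\max(y(t),-\Gamma)$. Where $0<\zeta<T$,
\begin{equation}\label{zeta}
\dot\zeta=1+\frac{w-W(\zeta)}{|\dot H(\zeta)|}.
\end{equation}
We claim that $w\le W(\zeta)$ wherever $\zeta<T$. This is immediate where $W(\zeta)=1$.

Suppose that $T<\infty$, $\zeta(t)=s<\kappa\tau$ and $w(t)>W(s)$. Then $s>0$, since otherwise $y(t)=1$ and $\dot y(t)<0$. By domination and $0\le\dot\gamma\le1/\kappa$, the function $w$ rises no faster than $W|_{[0,\kappa\tau]}$ does at the same level. So $w(t-r)>W(s-r)$ for $0\le r\le s$. Integrating the equations for $y$ and $H$ backwards gives $y(t-s)>H(0)=1$, which is impossible.

Thus the function
\[
D(s)=\sup\{(w(t)-W(\zeta(t)))^+:\ \zeta(t)\le s\}
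\]
vanishes at $s=\tau$. Suppose that $D(s)=0$, where $\tau\le s<s+r<T$. If $s\le\zeta(t)\le s+r$, then \eqref{zeta} and $t-\gamma(t)\le\tau$ give
\[
\zeta(\gamma(t))\ge\zeta(t)-\tau-KrD(s+r).
\]
Now $w(t)\le H(\zeta(\gamma(t)))$ and $W(\zeta)=H(\zeta-\tau)$. Hence $D(s+r)\le KrD(s+r)$, where $K$ is uniform on compact subsets of $[\tau,T)$. Taking small steps $r$ proves the claim. In particular, $\dot\zeta\le1$.

If $T=\infty$, it follows that $y$ cannot pass from a positive value to zero. The same holds for $-y$. Since $y$ has arbitrarily early zeros, $y\equiv0$.

If $T<\infty$ and $y(t)\le-\Gamma$, then $\zeta(\gamma(t))\ge T-\tau$. So $w(t)\le W(T)=c\Gamma$, that is, $\dot y\ge-c(y+\Gamma)$. Starting from the early zeros, we conclude that $y\ge-\Gamma$ everywhere. Combine this with the claim and with $-H(s)=\Gamma H(s-T)$, for both $y$ and $-y$. The result is that $y$ is $\Gamma$-dominated. Iterating gives $|y|\le\Gamma^n$ for all $n$, so $y\equiv0$. \eop

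\section{Stability Example for $G$-SDDEs}

\begin{expl}\rm
Consider \eqref{ex}. The function $\psi(x)=x^3$ satisfies Assumption \ref{A}. Also $h_n\le e^{-2n}$, so \eqref{H} holds. By Theorem \ref{main}, equation \eqref{ex} is stable over $\D(\tau,\bar\delta)$ if and only if $\tau\le\tau^*(\bar\delta)$, whatever the volatility bounds.

The second column of the table is the proved enclosure \eqref{encl}. The last two columns give an approximate root of the system in \eqref{taustar}, obtained by truncating the series. No proof relies on them.

\begin{center}
\begin{tabular}{cccc}
\toprule
$\bar\delta$ & enclosure of $\tau^*$ & $(a,b)$ & $a+b$\\
\midrule
$0.1$ & $[1.5499,\ 1.5574]$ & $(1.085,\ 0.471)$ & $1.5560$\\
$0.5$ & $[1.5154,\ 1.5177]$ & $(1.033,\ 0.483)$ & $1.5160$\\
$0.9$ & $[1.5006,\ 1.5008]$ & $(1.005,\ 0.496)$ & $1.5006$\\
\bottomrule
\end{tabular}
\end{center}

For $\bar\delta=0.1$, the exact margin is more than nineteen times the bound $0.08$ of \cite{FFMY}. The critical sawtooth has period about $3.06$ and moves between about $1.40$ and $1.56$.

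For $\tau^*(\bar\delta)<\tau<\pi/2$, the linearization is stable for every constant delay in $[0,\tau]$. Nevertheless, a smooth periodic delay obeying \eqref{rate} destroys stability. Simulations with constant delays therefore cannot locate the margin.
\end{expl}

\section{Conclusion}

For the scalar equation \eqref{sdde} with zero damping or odd damping of order between three and five, the largest admissible delay under the rate bound \eqref{rate} is given by \eqref{taustar}. The linearization already determines the global threshold, and the additive $G$-noise enters only through \eqref{H}. With an undelayed linear term $cx$, $|c|<1$, the same sawteeth together with the constant delay remain an exact test.

The results do not cover a $d\langle B\rangle$ term, state-dependent noise, or an additional lower bound on $\dot\delta$. We do not know whether Theorem \ref{main} holds for every odd increasing $\psi$ with $\psi'(0)=0$.

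\end{document}
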